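# Unbiased confidence sets smaller than the usual sphere: critical dimensions five and nine

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X$ have a known $k$-variate spherically symmetric unimodal distribution about $\theta$, subject to mild smoothness and tail conditions. We ask when the usual confidence sphere can be made smaller while remaining unbiased in Neyman's sense. This is possible if and only if $k\ge5$. If the set must also remain symmetric about $X$, it is possible if and only if $k\ge9$. In these two problems we find the largest proportion of volume that can be saved as $\|X\|\to\infty$, with exact constants. If the set and its acceptance regions must be symmetric about $X$ and $\theta$ respectively, no improvement exists in any dimension. For normal data, a fixed level and large $k$, an unbiased improvement attains the full first-order gain of Stein shrinkage where $\|X\|^2=O(k)$.

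*Keywords:* Admissibility; Confidence sets; Spherically symmetric distribution; Stein effect; Unbiasedness; Volume

## 1. Introduction

Suppose that $X-\theta$ has density $p(z)=f(\|z\|^2)$ on $\mathbb R^k$. Choose $c$ so that
$$C^0(X)=\{\theta:\|X-\theta\|\le c\}$$
has coverage probability $1-\alpha\in(0,1)$, and write $V$ for its volume. A confidence set $C$ is a Borel set of pairs $(x,\theta)$, with $x$-sections $C(x)$ and $\theta$-sections $A(\theta)$. Its *saving* is
$$S_C(x)=1-\mathrm{Vol}\{C(x)\}/V.$$
We call $C$ a *competitor* if its coverage probability is at least $1-\alpha$ for every $\theta$ and $S_C(x)\ge0$ for every $x$. It is *equivalent* to $C^0$ if the two agree for almost all $(x,\theta)$.

Samworth (2005) proposed spheres of radius at most $c$ centred at a positive part Stein estimator, such as
$$T_S^+(X)=\{1-(k-2)/\|X\|^2\}_+X,$$
and proved that his analytic version has adequate coverage for small and for large $\|\theta\|$ under suitable conditions. These spheres give up two properties of $C^0$. First, $C^0$ is *unbiased* (Neyman, 1937):
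$$\mathbb P_{\theta'}\{\theta\in C(X)\}\le1-\alpha=\mathbb P_\theta\{\theta\in C(X)\}\qquad\text{for all }\theta,\theta'.\tag{1.1}$$
Thus a value is never more likely to be included when it is false than when it is true. Second, $C^0$ is *centred*, meaning that $C(x)=2x-C(x)$, so that it remains a statement of accuracy for the usual estimate. We determine how far the volume can be reduced when the first property, or both, are retained. We obtain strictly smaller volume for every $x$ and exact coverage for every $\theta$, together with matching lower bounds.

For normal data, $C^0$ is inadmissible when $k\ge3$ (Brown, 1966; Joshi, 1967) and admissible when $k\le2$ (Joshi, 1969). Hwang and Casella (1982) showed that suitable recentring increases coverage, and Hwang and Chen (1986) extended this to other spherical distributions. Closest to our work are Shinozaki (1989) and Tseng and Brown (1997), who reduced the volume at exact coverage in the normal case. We borrow from the latter the idea of specifying $\theta$-sections of exact level. Theirs are spheres displaced from $\theta$, however, so condition (1.1) fails. Casella and Hwang (2012) surveyed the subject, and Abeysekera and Kabaila (2017) optimized recentred spheres numerically. We know of no published improvement that is unbiased.

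Dimension five also arises in the different problems of estimating loss and coverage (Johnstone, 1988; Robert and Casella, 1994). There the estimator or set itself is unchanged.

Section 2 gives the constructions and Section 3 the lower bounds. Section 4 makes a comparison with Samworth's sphere in high dimensions, and Section 5 contains some comments. The proofs are in Appendix A.

## 2. Constructing the confidence sets

We assume the following throughout.

*Condition R.* The function $f$ is non-increasing and three times continuously differentiable near $c^2$, with $f'(c^2)<0$. The density $p$ is Lipschitz, and $(1+\|z\|)^{k+1}\{p(z)+\|\nabla p(z)\|\}$ is essentially bounded.

This holds at every level for the normal, double-exponential and multivariate $t$-distributions, the last with at least one degree of freedom. Put $\kappa=-f'(c^2)/f(c^2)$, and define
$$K_2=\frac{c^2(k-1)\{(k-2)(k-4)\}^2}{8\kappa k(k+2)},\qquad
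K_4=\frac{c^6(k^2-1)\{(k-2)(k-4)(k-6)(k-8)\}^2}{96\kappa(k+2)^2(k+4)^2(k+6)}.$$
Like Samworth's radius, these constants involve $f$ only through $c$ and the relative increasing rate $-\kappa$.

**Theorem 1.**

(a) If $k\ge5$, there is an unbiased confidence set with $S_C(x)>0$ for every $x$ and $\|x\|^4S_C(x)\to K_2$ as $\|x\|\to\infty$.

(b) If $k\ge9$, there is an unbiased and centred confidence set with $S_C(x)>0$ for every $x$ and $\|x\|^8S_C(x)\to K_4$. Given $\varepsilon\in(0,1)$, every $C(x)$ can be made to lie between the balls of radii $(1\pm\varepsilon)c$ about $x$.

Informally, a slowly varying deformation of the sphere by a spherical harmonic of degree $m$ produces a gain proportional to $(-\Delta)^mw$, for a potential $w$. This can exceed the quadratic cost of the deformation everywhere only when $k>2m$. Recentring corresponds to $m=1$, and unbiasedness excludes it, leaving $m=2$. In a centred set, the gain from degree two itself creates bias, and degree four is required.

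Part (b) is the harder statement, because condition (1.1) imposes $k+1$ equations at every $\theta$ and centring couples the equations at different points. We solve them approximately by deforming the boundary, and then exactly by deleting a small subset of a thin shell.

## 3. Limits on the improvement

Neither the dimensions nor the constants in theorem 1 can be improved. The next two results assume no equivariance, boundedness or connectedness.

**Theorem 2.** Let $C$ be an unbiased competitor and let $m=2$, or let $C$ be an unbiased, centred competitor and let $m=4$.

(a) If $k\le2m$, then $C$ is equivalent to $C^0$.

(b) If $k>2m$, then $\liminf_{\|x\|\to\infty}\|x\|^{2m}S_C(x)\le K_m$.

The standard route to unbiasedness is to make $A(\theta)$ convex and symmetric about $\theta$ (Anderson, 1955). That route cannot yield theorem 1, part (b).

**Theorem 3.** For every $k\ge1$, a centred competitor with $A(\theta)=2\theta-A(\theta)$ for all $\theta$ is equivalent to $C^0$.

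## 4. The normal distribution in high dimensions

The savings in theorem 1 are small, but unbiasedness is compatible with very large savings near a prior guess, taken here to be the origin.

**Theorem 4.** Let $X\sim N_k(\theta,I)$ and fix $\alpha$. For all sufficiently large $k$ there is an unbiased confidence set with $S_C(x)>0$ for every $x$, such that
$$\|T_S^+(x)-\theta\|^2=(k-2)\Big(1-\frac{k-2}{\|x\|^2}\Big)_++O(k^{1/2}\log k)\tag{4.1}$$
uniformly over $\theta\in C(x)$ and $\|x\|^2\le Mk$, for each fixed $M$.

Suppose that $\alpha<1/2$ and $\|x\|^2/k\to1+\tau$, where $0\le\tau<\infty$. By lemma 1(b) of Samworth (2005), his analytic sphere has squared radius $k\{1+o(1)\}$. Our set lies inside a concentric sphere of squared radius $k\{\tau/(1+\tau)+o(1)\}$, so its volume is exponentially smaller.

This limiting radius is familiar for sets with no unbiasedness constraint (Stein, 1962; Beran, 1995), and a standard argument shows that it is first order optimal. If $\theta\sim N_k(0,\tau I)$ with $\tau>0$, the posterior is normal with covariance $\tau I/(1+\tau)$. Any set with the volume of a ball of squared radius $k\{\tau/(1+\tau)-\eta\}$, for fixed $\eta>0$, therefore has posterior probability tending to 0.

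## 5. Comments and generalizations

The proof of theorem 2 uses unbiasedness only through the fact that $\theta'\mapsto\mathbb P_{\theta'}\{\theta\in C(X)\}$ is stationary at $\theta$. It therefore applies to all competitors with this local property, including conservative ones.

Our constructions establish what is attainable and are not offered for routine use. The last step in theorem 1, part (b), is non-constructive, and we do not know whether that set can be chosen to be convex. The set in theorem 4 is empty when $\|x\|^2$ is far below $k$, although this event is very rare under every $\theta$. We have not treated unknown scale or comparisons by expected volume.

## Appendix A

### A.1. Preliminaries

Rescale so that $c=1$. This replaces $\kappa$ by $\kappa c^2$ and $K_m$ by $K_m/c^{2m}$. Write $B$ for the unit ball, $\lambda=f(1)$ and $z=x-\theta=tu$, where $\|u\|=1$. Let $\langle\cdot\rangle$ denote the uniform average over $u$, so that $\int g\,dz=V\langle\int g(tu)\,d(t^k)\rangle$.

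Following the device of Brown (1966) and Joshi (1967), put $\ell(x)=(b^2+\|x\|^2)^{1/2}$ with $b$ large. Constants in $O(\cdot)$ do not depend on $b$ or on position. Write $g\in\mathcal S_q$ if $\nabla_x^jg=O(\ell^{-q-j})$ for each $j\ge0$, uniformly in $u$.

Let $D=u\cdot\nabla$ and
$$H_2=D^2-\frac{\Delta}{k},\qquad H_4=D^4-\frac{6D^2\Delta}{k+4}+\frac{3\Delta^2}{(k+2)(k+4)}.$$
Then $H_m=Y_m(\nabla)$, where $Y_m(\xi)=\|\xi\|^mP_m(u\cdot\xi/\|\xi\|)$ is harmonic and $P_m$ is the monic Gegenbauer polynomial. The numbers $\gamma_m=\langle P_m(u_1)^2\rangle$ are
$$\gamma_2=\frac{2(k-1)}{k^2(k+2)},\qquad\gamma_4=\frac{24(k^2-1)}{k(k+2)^2(k+4)^2(k+6)}.$$
Hence $K_m=k\gamma_m\Pi_m^2/\{4\kappa(m!)^2\}$, where $\Pi_m=\prod_{j=1}^m(k-2j)$. Orthogonality gives
$$\langle D^mH_m\rangle=\gamma_m\Delta^m,\qquad\langle uD^{m-1}H_m\rangle=\gamma_m\nabla\Delta^{m-1},\tag{A.1}$$
and both averages vanish if the power of $D$ is lowered. We also use Hobson's formula
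$$H_m\{g(\|x\|^2)\}=2^mg^{(m)}(\|x\|^2)\,Y_m(x).\tag{A.2}$$

Take $\varepsilon<1/4$ so small that $f(t^2)$ is $C^3$, positive and has negative derivative for $|t-1|\le2\varepsilon$. Define the $(k+1)$-vector
$$s(z)=\frac1V\Big(\frac{p(z)}{\lambda},\ \frac{\nabla p(z)}{2f'(1)}\Big).$$
If $A=\{tu:t^k\le1+\zeta(u)\}$ with $\zeta$ small, then
$$\int(1_A-1_B)\,s\,dz=\big(\langle\Phi(\zeta)\rangle,\ \langle u\Psi(\zeta)\rangle\big),\tag{A.3}$$
where $\Phi(\zeta)=\zeta-\kappa\zeta^2/k+O(|\zeta|^3)$ and $\Psi(\zeta)=\zeta+d_0\zeta^2+O(|\zeta|^3)$ for a constant $d_0$.

**Lemma 1.** Suppose that $A\triangle B\subseteq\{|t-1|\le\varepsilon\}$ has sufficiently small volume and that $\int(1_A-1_B)s\,dz=0$. Then $\int_Ap(z-d)\,dz\le1-\alpha$ for all $d$, with equality at $d=0$.

*Proof.* The continuous function $d\mapsto\int_Bp(z-d)\,dz$ vanishes at infinity. Its unique maximum is at 0, because $p>\lambda$ inside $B$ and $p<\lambda$ outside. By the divergence theorem its Hessian there is $2f'(1)VI$. It is therefore at most $1-\alpha-\eta\min(\|d\|^2,1)$ for some $\eta>0$.

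Taylor's theorem for $\|d\|\le\varepsilon$, and boundedness of $p$ otherwise, give
$$\int(1_A-1_B)\,p(z-d)\,dz=O\{\mathrm{Vol}(A\triangle B)\min(\|d\|^2,1)\}.$$
The result follows. ∎

**Lemma 2.** Let $m\in\{2,4\}$ and $\zeta\in\mathcal S_m$. For large $b$, the inequality $t^k\le1+\zeta(y+tu,u)$ is equivalent to $t^k\le1+\zeta^*(y,u)$, where
$$\zeta^*(y,u)=\zeta(y+u,u)+k^{-1}(\zeta D\zeta)(y,u)+O(\ell^{-2m-2}).$$

*Proof.* The inequality holds when $t^k\le1/2$ and fails when $t^k\ge2$. In between, $t^k-\zeta(y+tu,u)$ is strictly increasing. At the crossing point, $t-1=\zeta(y,u)/k+O(\ell^{-m-1})$. Now expand $\zeta(y+tu,u)$ about $t=1$. ∎

**Lemma 3.** For $m\in\{2,4\}$ and $k>2m$, put
$$a_m=\frac{k\Pi_m}{2\kappa\,m!},\qquad w=-\frac{a_m\log\ell}{2^{m-1}(m-1)!},\qquad\sigma_m=\frac{\gamma_m}{m!}\Delta^mw-\frac\kappa k\langle(H_mw)^2\rangle.$$
Then $\ell^{2m}\sigma_m\ge K_m$ everywhere, and $\ell^{2m}\sigma_m\to K_m$ at infinity.

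*Proof.* We have $\Delta\log\ell=(k-2)\ell^{-2}+2b^2\ell^{-4}$ and
$$-\Delta\ell^{-2j}=2j(k-2-2j)\ell^{-2j-2}+4j(j+1)b^2\ell^{-2j-4}.$$
Induction on $n$ gives
$$(-\Delta)^n(-\log\ell)=\sum_{i=0}^n\binom ni2^{n+i-1}(n+i-1)!\,\frac{b^{2i}}{\ell^{2n+2i}}\prod_{j=i+1}^n(k-2j).$$
All terms are positive when $n=m$, so $\Delta^mw\ge a_m\Pi_m\ell^{-2m}$. By (A.2), $H_mw=a_mY_m(x)\ell^{-2m}$, so $\langle(H_mw)^2\rangle\le a_m^2\gamma_m\ell^{-2m}$. Both bounds are asymptotic equalities at infinity, and $\gamma_m(a_m\Pi_m/m!-\kappa a_m^2/k)=K_m$. ∎

### A.2. Proof of theorem 1, part (a)

Take $w$ from lemma 3 with $m=2$, and let
$$\zeta_\pm=-H_2w+(\kappa/k)\langle(H_2w)^2\rangle\pm\ell^{-5}.$$
Then $\langle\Phi(\zeta_\pm)\rangle=\pm\ell^{-5}+O(\ell^{-6})$. For large $b$ and each $\theta$, there is thus a unique convex combination $\zeta(\theta,\cdot)$ of $\zeta_-(\theta,\cdot)$ and $\zeta_+(\theta,\cdot)$ with $\langle\Phi(\zeta)\rangle=0$. It is continuous in $\theta$. Define
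$$A(\theta)=\{\theta+tu:t^k\le1+\zeta(\theta,u)\}.$$
Since $\zeta$ is even in $u$, both components of (A.3) vanish, and lemma 1 gives (1.1).

By lemma 2, $\mathrm{Vol}\{C(x)\}/V-1$ lies between the two numbers $\langle\zeta_\pm^*(x,u)\rangle$. Taylor expansion and (A.1) show that each is $-\sigma_2+O(\ell^{-5})$. Lemma 3 completes the proof for large $b$. ∎

### A.3. Two lemmas for exact correction

Here $k\ge9$. A vector field is *radial* if it has the form $y(x)=y_0(r)x/r$, where $r=\|x\|$. An $\mathbb R^{1+k}$-valued function is radial if it consists of a radial function and a radial field. For a smooth radial field define
$$Jy(x,u)=\int_0^1t^k\{(u\cdot x)\,u\cdot y(tx)-k^{-1}x\cdot y(tx)\}\,dt.$$
Let $\psi$ be a smooth radial function with $\nabla\Delta\psi=y$. Then
$$Jy=H_2\psi,\tag{A.4}$$
because $H_2\psi=(\psi''-\psi'/r)P_2(u\cdot x/r)$ and $\{r^k(\psi''-\psi'/r)\}'=r^ky_0$.

Since $\ell(tx)\ge t\ell(x)$ and $k\ge9$, the operator $J$ maps $\mathcal S_9$ into $\mathcal S_8$. For the same reason, $y=O(\ell^{-19/2})$ implies $Jy=O(\ell^{-17/2})$.

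Let $\Omega=\{z:1-\varepsilon\le\|z\|\le1-\varepsilon/2\}$. For a function $\omega$ on $\mathbb R^k\times\Omega$, put
$$L\omega(\theta)=\int_\Omega\omega(\theta+z,z)\,s(z)\,dz.$$

**Lemma 4.** If $R:\mathbb R^k\to\mathbb R^{1+k}$ is Borel, radial and $O(\ell^{-19/2})$, there is an $\omega=O\{\ell(x)^{-17/2}\}$, even in $z$, with $L\omega=R$ almost everywhere.

*Proof.* We treat low and high frequencies separately. Convolution with a measure having finite absolute moments of all orders preserves the bound $O(\ell^{-19/2})$, since $\ell(x)\le(1+\|z\|)\ell(x-z)$.

*Low frequencies.* By rotational symmetry and (A.1), there are smooth radial functions $N_j(\xi)$ such that
$$\int_\Omega e^{i\xi\cdot z}s\,dz=(N_1,\ iN_2\xi),\qquad\int_\Omega e^{i\xi\cdot z}Y_2(i\xi)s\,dz=(N_3\|\xi\|^4,\ -iN_4\|\xi\|^2\xi),$$
with $N_1(0)>0$ and $N_4(0)>0$. By (A.4), the map $(g,y)\mapsto L(g+Jy)$ acts on bounded smooth radial pairs as the Fourier multiplier
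$$N(\xi)=\begin{pmatrix}N_1&iN_3\xi^{\mathrm T}\\ iN_2\xi&N_4I\end{pmatrix}.$$
This is invertible on a ball about 0. Choose a smooth radial cut-off $\chi$ supported in that ball and equal to 1 near 0. Obtain $(g,y)$ by applying the multiplier $\chi N^{-1}$ to $R$. Its kernel is a Schwartz function and it commutes with orthogonal transformations, so $(g,y)$ is smooth, radial and $O(\ell^{-19/2})$.

*High frequencies.* For $h:\mathbb R^k\to\mathbb R^{1+k}$, the function
$$\omega_h(x,z)=s(z)^{\mathrm T}h(x-z)+s(-z)^{\mathrm T}h(x+z)$$
is even in $z$. The map $h\mapsto L\omega_h$ has multiplier $M=M_0+T$, where
$$M_0=\int_\Omega s(z)s(z)^{\mathrm T}dz,\qquad T(\xi)=\int_\Omega e^{2i\xi\cdot z}s(z)s(-z)^{\mathrm T}dz.$$
For $v=(v_0,v_1)\in\mathbb C\times\mathbb C^k$,
$$v^*M(\xi)v=\tfrac12\int_\Omega\big|e^{-i\xi\cdot z}s(z)^{\mathrm T}v+e^{i\xi\cdot z}s(-z)^{\mathrm T}v\big|^2dz.$$
Suppose that this vanishes and that $\xi\ne0$. The integrand is continuous, so taking $z\perp\xi$ gives $v_0=0$. Then $(z\cdot v_1)\sin(\xi\cdot z)=0$ on $\Omega$, so $v_1=0$.

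Thus $M(\xi)$ is positive definite for $\xi\ne0$. It tends at infinity to the positive definite matrix $M_0$, so $(1-\chi)M^{-1}$ has bounded derivatives of all orders. Now multiply the identity
$$M^{-1}=M_0^{-1}-M_0^{-1}TM_0^{-1}+(M_0^{-1}T)^2M^{-1}$$
by $1-\chi$. The first two terms become transforms of measures with moments of all orders. Every derivative of $T$ is square integrable, by Plancherel's theorem. Hence every derivative of the third term is integrable, and its kernel decreases faster than any power. Applying $(1-\chi)M^{-1}$ to $R$ therefore gives an $h=O(\ell^{-19/2})$.

The function $\omega=g+Jy+\omega_h$ has the required properties. ∎

The next lemma adapts the extreme point method of Lindenstrauss (1966). Gutmann *et al.* (1991) gave closely related results on prescribed marginals.

**Lemma 5.** Let $\omega:\mathbb R^k\times\Omega\to[0,1]$ be Borel and even in $z$. There is a Borel $\{0,1\}$-valued $\omega'$, even in $z$, such that $L\omega'=L\omega$ and $\int_\Omega\omega'(\cdot,z)\,dz=\int_\Omega\omega(\cdot,z)\,dz$ almost everywhere.

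*Proof.* The even $[0,1]$-valued functions satisfying these constraints form a non-empty, convex, weak\* compact subset of $L^\infty$. Let $\omega'$ be an extreme point. Suppose that $F=\{\eta\le\omega'\le1-\eta\}$ has positive measure for some $\eta>0$, and put $n=4k+5$.

By continuity of translation in $L^1$, for a small vector $e\ne0$ there is a set $F_0$ of positive measure with $F_0+(ie,je)\subseteq F$ for $0\le i,j<n$. Shrink $F_0$ so that these translates and their reflections in $z$ are all disjoint. For $(x,z)\in F_0$, consider the equations
$$\sum_j\rho_{ij}=0,\qquad\sum_{i-j=d}\rho_{ij}\,s(z+je)=0,\qquad\sum_{i+j=d}\rho_{ij}\,s(-z-je)=0,$$
for all $i$ and $d$. There are $n+2(2n-1)(k+1)<n^2$ scalar equations. Gaussian elimination therefore gives a Borel solution with $\max|\rho_{ij}|=\eta$.

Define $\rho$ to be $\rho_{ij}$ at $(x+ie,\pm(z+je))$ and 0 elsewhere. The first equations give $\int\rho\,dz=0$, and the others give $L\rho=0$. Both $\omega'+\rho$ and $\omega'-\rho$ are feasible, contradicting extremality. ∎

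### A.4. Proof of theorem 1, part (b)

For $\zeta\in\mathcal S_4$ even in $u$, consider the centred set
$$C_\zeta(x)=\{x+tu:t^k\le1+\zeta(x,u)\}.$$
Its volume is $V(1+\langle\zeta\rangle)$, and its $\theta$-section is described by $\zeta^*$. Let $G_\zeta(\theta)$ be the vector (A.3) for that section. Lemma 2 gives $(\zeta^*)^2=\zeta^2+2\zeta D\zeta+O(\ell^{-10})$. Since $\zeta^2$ is even in $u$ and $\zeta D\zeta$ is odd,
$$G_\zeta=\Big(\langle\zeta(\theta+u,u)\rangle-\frac\kappa k\langle\zeta^2\rangle,\ \ \langle u\zeta(\theta+u,u)\rangle+(k^{-1}+2d_0)\langle u\zeta D\zeta\rangle\Big)+O(\ell^{-10}).\tag{A.5}$$

*Step 1: an approximate solution.* Take $w$ from lemma 3 with $m=4$. Put $\omega_0(x,z)=\ell(x)^{-33/4}$, so that
$$L\omega_0=(N_1(0)\omega_0,\ N_2(0)\nabla\omega_0)+O(\ell^{-10}),$$
and let
$$\zeta_1=-H_4w+\frac{\gamma_4}{6\gamma_2}H_2\Delta^2w-\sigma_4+N_1(0)\omega_0.$$
Expand (A.5) using (A.1) and parity. The first component of $G_{\zeta_1}-L\omega_0$ is
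$$\Big(-\frac1{24}+\frac1{12}\Big)\gamma_4\Delta^4w-\sigma_4-\frac\kappa k\langle(H_4w)^2\rangle+O(\ell^{-10})=O(\ell^{-10}).$$

In the second component, the first two terms of $\zeta_1$ have leading contributions $-\gamma_4\nabla\Delta^3w/6$ and $\gamma_4\nabla\Delta^3w/6$, which cancel. The remaining Taylor terms, the quadratic term and $\nabla\omega_0$ are radial fields in $\mathcal S_9$. This component can thus be written as $-\gamma_2y+O(\ell^{-10})$, with $y\in\mathcal S_9$ radial.

Set $\zeta=\zeta_1+Jy$. By (A.1) and (A.4), adding $Jy\in\mathcal S_8$ changes (A.5) by $(0,\gamma_2y)+O(\ell^{-10})$. Consequently
$$R=G_\zeta-L\omega_0=O(\ell^{-10}),$$
and $R$ is radial.

*Step 2: an exact solution.* Lemma 4 supplies an even $\omega_1=O(\ell^{-17/2})$ with $L\omega_1=R$. Since $17/2>33/4$, the function $\omega=\omega_0+\omega_1$ takes values in $[0,1]$ for large $b$. Take $\omega'$ from lemma 5. For large $b$ we have $x-\Omega\subseteq C_\zeta(x)$, and we define
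$$C(x)=C_\zeta(x)\setminus\{x-z:z\in\Omega,\ \omega'(x,z)=1\}.$$
This set is centred and lies between the required balls. For almost every $\theta$,
$$\int(1_{A(\theta)-\theta}-1_B)\,s\,dz=G_\zeta-L\omega'=0.$$
The part deleted from such a $\theta$-section has volume $O(\ell^{-8})$, because the first component of $L\omega'=L\omega$ has this order and $p\ge\lambda$ on $\Omega$. Lemma 1 therefore gives (1.1) for these $\theta$ and all $\theta'$. Moreover, for almost every $x$,
$$S_C(x)=-\langle\zeta\rangle+V^{-1}\int_\Omega\omega\,dz=\sigma_4+O(\ell^{-33/4}).\tag{A.6}$$

*Step 3: exceptional points.* Let $E$ be a Borel null set containing the exceptional $\theta$. Whenever $\theta\in E$ or $2x-\theta\in E$, redefine membership of $(x,\theta)$ to agree with $C^0$. This preserves centring and every volume. It makes $A(\theta)$ the usual ball for $\theta\in E$, and changes every other $A(\theta)$ by a null set.

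Next, on a Borel null set containing the exceptional $x$, replace $C(x)$ by the ball about $x$ with saving $\sigma_4(x)$. No probability changes. Now (1.1) and the estimate in (A.6) hold everywhere, and lemma 3 completes the proof. ∎

### A.5. Proof of theorem 2

We use the limiting Bayes method of Blyth (1951), with an additional Lagrange multiplier for unbiasedness. Let $\delta=1_C-1_{C^0}$, and note that $\delta(p-\lambda)=-|\delta||p-\lambda|$. The hypotheses give
$$\int\delta\,p(z)\,dx\ge0,\qquad\int\delta\,\nabla p(z)\,dx=0,\qquad\int\delta\,d\theta=-VS_C(x).$$
The middle identity follows by differentiating in $\theta'$ at the maximum in (1.1). Hence, for integrable $\pi\ge0$, $\mu$ and $\nabla\phi$,
$$\lambda V\int\mu S_C\le\iint\delta Q,\qquad Q=\pi(\theta)p(z)-\frac{\nabla\phi(\theta)\cdot\nabla p(z)}{2\kappa}-\lambda\mu(x).\tag{A.7}$$

*Choice of weights.* For $\max(0,k-2m)<\beta\le k$ and $n\ge1$, let
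$$W=\ell^{-\beta}(1+\ell^2/n^2)^{-(k+1-\beta)/2}.$$
This is integrable. Uniformly in $\beta$ and $n$, we have $\nabla^jW=O(W\ell^{-j})$ and
$$W(\theta)\le(1+\|z\|/b)^{k+1}W(x).\tag{A.8}$$
If $m=2$, take $\pi=W+\Delta W/(2k)$ and $\phi=\mu=W$. If $m=4$, take
$$\pi=W,\qquad\phi=\frac W2-\frac{\Delta W}{4(k+4)},\qquad\mu=W+\frac{\Delta^2W}{8(k+2)(k+4)}.$$
In both cases $\pi/W$ and $\mu/W$ are $1+O(b^{-2})$.

*The region $\|z\|>2$.* Splitting at $\|z\|=b^{1/2}$ and using condition R shows that
$$\limsup_{b\to\infty}\ \sup_{\|z\|>2}(1+\|z\|/b)^{k+1}p(z)\le f(4)<\lambda.\tag{A.9}$$
The gradient term in $Q$ is $O\{W(x)/b\}$, by (A.8) and condition R. Since $\delta\ge0$ here, $\delta Q\le-\eta_0|\delta|W(x)$ for large $b$ and a constant $\eta_0>0$.

*The region $\|z\|\le2$.* Use co-ordinates $(y,z)$, with $y=\theta$ if $m=2$ and $y=x$ if $m=4$. In the latter case $\delta$ is even in $z$, so we may replace $Q$ by its even part. Write
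$$Q=W(y)\{p(z)-\lambda+\lambda e(y,z)\}.$$
On the unit sphere, $p=\lambda$ and $\nabla p=-2\kappa\lambda u$. Taylor expansion therefore gives $We=\pi+D\phi-\mu-D\mu-D^2\mu/2+\cdots$ when $m=2$, and
$$We=\pi+\tfrac12D^2\pi+\tfrac1{24}D^4\pi-D^2\phi-\tfrac16D^4\phi-\mu+\cdots$$
when $m=4$. With our weights, both reduce to
$$e(y,u)=-\frac{H_mW}{m!\,W}+O(\ell^{-m-1}).\tag{A.10}$$
The remainder involves only derivatives of $W$ of order exceeding $m$, divided by $W$.

For $t\le2$ we have $e(y,tu)=O(1/b)$, and near $t=1$ its $t$-derivative is also $O(1/b)$. Since $|p(tu)-\lambda|/|t-1|$ is bounded away from 0,
$$|e(y,tu)-e(y,u)|=O(1/b)\,|p(tu)-\lambda|.$$
Fix $\eta\in(0,1/4)$. For large $b$,
$$\delta Q/W\le-\eta|\delta||p-\lambda|+\big[\lambda\delta e(y,u)-(1-2\eta)|\delta||p-\lambda|\big].$$
Along each ray the bracket can be positive on only one side of $t=1$, and there it is at most $\{\lambda|e(y,u)|-(1-2\eta)|p-\lambda|\}_+$. Also $|p-\lambda|\sim(2\kappa\lambda/k)|t^k-1|$ as $t\to1$. For large $b$, the integral of the bracket with respect to $d(t^k)$ is thus at most $\lambda ke(y,u)^2/\{4\kappa(1-3\eta)\}$.

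*Conclusion.* Fix such a $b$, which does not depend on $\beta$ or $n$. Combining the two regions in (A.7) gives, for some $\eta_1>0$,
$$\int\mu S_C+\eta_1\iint W(x)|\delta||p-\lambda|\le\frac{k}{4\kappa(1-3\eta)}\int W\langle e(y,u)^2\rangle\,dy.\tag{A.11}$$
Let $n\to\infty$. The right-hand integrand is $O(\ell^{-\beta-2m})$, which is integrable. By dominated convergence and Fatou's lemma, (A.11) holds with $W=\ell^{-\beta}$. Every derivative of this weight carries a factor $\beta$, so (A.2) and (A.10) give
$$e(y,u)=-\frac{\beta(\beta+2)\cdots(\beta+2m-2)}{m!}\,\frac{Y_m(y)}{\ell^{2m}}+O(\beta\ell^{-m-1}).$$

If $k\le2m$, the right-hand side of (A.11) is $O(\beta^2\int\ell^{-\beta-2m})=O(\beta)$. Letting $\beta\downarrow0$ yields $\iint|\delta||p-\lambda|=0$, which proves part (a).

If $k>2m$, multiply (A.11) by $(\beta-k+2m)/(kV)$ and let $\beta\downarrow k-2m$. Bounded regions and the remainder in $e$ contribute nothing in the limit, and $\beta(\beta+2)\cdots(\beta+2m-2)\to\Pi_m$. The right-hand side therefore tends to $K_m/(1-3\eta)$. Since $\mu/W\to1$ at infinity, the lower limit of the left-hand side is at least $\liminf\|x\|^{2m}S_C(x)$. Letting $\eta\downarrow0$ proves part (b). ∎

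### A.6. Proof of theorem 3

Regard $\delta$ as a function of $(x,z)$. The two symmetries give
$$\delta(\theta+z,z)=\delta(\theta-z,-z)=\delta(\theta-z,z),$$
so $\delta(\cdot,z)$ has period $2z$.

Let $W=\ell^{-k-1}*g$, where $g$ is a non-negative, non-zero Schwartz function whose Fourier transform is supported in $B$. Then $W$ is positive and integrable, and it satisfies (A.8). For $\|z\|\le2$, the function $1+e^{-i\xi\cdot z}$ has no zero on $B$. Dividing the transform of $g$ by it, we can write $W=W_1+W_1(\cdot-z)$ with $W_1$ integrable. Hence
$$\int\delta(x,z)\{W(x-z)-W(x)\}\,dx=\int\delta(x,z)\{W_1(x-2z)-W_1(x)\}\,dx=0.$$
Apply (A.7) with $\pi=\mu=W$ and $\phi=0$, which does not require unbiasedness. By the last identity and (A.9), for large $b$,
$$0\le-\iint_{\|z\|\le2}W(x)|\delta||p-\lambda|-\eta_0\iint_{\|z\|>2}W(x)|\delta|.$$
Thus $\delta=0$ almost everywhere. ∎

### A.7. Proof of theorem 4

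We first track the dependence on $k$ in Appendix A.2. Here $c^2=k+O(k^{1/2})$, and the scale-free quantity $\lambda V=e^{-c^2/2}(c^2/2)^{k/2}/\Gamma(k/2+1)$ is of order $k^{-1/2}$. Since
$$\Phi'(\zeta)=\exp[-c^2\{(1+\zeta)^{2/k}-1\}/2],$$
the first three derivatives of $\Phi$ are bounded on $[-1/2,1/2]$, uniformly in $k$. In rescaled units, $a_2$ and $K_2$ are of order $k^2$, and
$$\zeta_\pm=-a_2\frac{(u\cdot x)^2-\|x\|^2/k}{\ell^4}+\frac{\kappa\gamma_2a_2^2}{k}\frac{\|x\|^4}{\ell^8}\pm\ell^{-5}.$$
The Taylor remainders in lemma 2 and Appendix A.2 involve only directional derivatives of these functions, of bounded order. Their constants are therefore bounded by a fixed power of $k$.

Consequently, with $b=k^N$ for a sufficiently large fixed $N$, we have $|\zeta_\pm|\le1/k$, and the set with $\theta$-sections defined by $\zeta_+$ has positive saving everywhere. Its coverage is at least $1-\alpha+\lambda V\ell^{-5}/2$, while the coverage for $\zeta_-$ is below $1-\alpha$.

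Return to the original units. When $\|\theta\|\le k$, intersect the $\theta$-sections with
$$\{\theta+z:\ \|z\|^2\ge k-k^{1/2}\log k,\ \ |z\cdot\theta|\le\|\theta\|\log k\}.$$
Standard tail bounds show that this removes probability at most $3\exp\{-(\log k)^2/4\}$. For large $k$ this is less than the excess coverage for $\zeta_+$, which is bounded below by a negative power of $k$ on this range. For each $\theta$, choose the smallest convex combination of $\zeta_-$ and $\zeta_+$ giving coverage exactly $1-\alpha$. The resulting Borel set $C$ has positive saving everywhere.

To verify unbiasedness, note that $A=A(\theta)-\theta$ is symmetric and lies in the ball $B'$ about 0 of volume $(1+1/k)V$. Let $c'$ be its radius and put $F_j=\mathbb P(\chi_j^2\le c'^2)$. For large $k$,
$$\eta:=\mathbb P_0(B'\setminus A)\le\lambda V/k\le f(c'^2)\,\mathrm{Vol}(B')=F_k-F_{k+2}.$$
Given $d$, put $q=\exp(-\|d\|^2/2)$. Symmetry and $\cosh\ge1$ give $\mathbb P_d(B'\setminus A)\ge q\eta$. The Poisson representation of the non-central $\chi^2$-distribution gives $\mathbb P_d(B')\le qF_k+(1-q)F_{k+2}$. Hence $\mathbb P_d(A)\le F_k-\eta=1-\alpha$.

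Finally, let $\theta\in C(x)$ and $\|x\|^2\le Mk$, so that $\|\theta\|=O(k^{1/2})$. Write $T_S^+(x)=\gamma x$. Up to errors $O(k^{1/2}\log k)$, we have $\|z\|^2=k$ and $z\cdot\theta=0$, and hence $x\cdot\theta=\|\theta\|^2=\gamma\|x\|^2$. To the same accuracy,
$$\|\gamma x-\theta\|^2=\gamma(1-\gamma)\|x\|^2=(k-2)\gamma,$$
which is (4.1). ∎
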